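\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Rev}{\mathit{Rev}}
\newcommand{\Replay}{\mathit{Replay}}
\newcommand{\pro}{\mathit{prod}}
\newcommand{\con}{\mathit{cons}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}}

\begin{document}

\title{Partial Histories in Constraint Handling Rules:
How Much Memory Does a Logical Retraction Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Logical retraction in Constraint Handling Rules (CHR) with justifications
remembers every removed constraint. Fr\"uhwirth suggested keeping only part of
this history and recomputing the rest. We bound the memory that this takes for
a ground computation of $T$ steps in space $w$ on a query of $n$ constraints,
followed by the retraction of one of them.

Suppose first that whole constraints are stored and that the dependencies
between steps are known for free. For simplification rules, memory
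$O(kw\log w)$ brings the mean number of repeated steps down to $T/k$. This is
tight, including the logarithm. With simpagation rules, repeating $o(T)$ steps
can require memory $\Omega(nw)$, as much as a table of all $n$ outcomes.

Coding the history does better. For every $\varepsilon>0$ there is a
$\gamma>0$ such that, for every deterministically scheduled computation, memory
$O(wn^{1/2+\varepsilon})$ suffices to retract any one query constraint with
$O(T/n^{\gamma})$ repeated steps. The exponent $1/2$ is optimal among all
methods that use built-ins as black boxes, even if they only have to produce the
answer of the remaining query.
\end{abstract}

\section{Introduction}

Constraint Handling Rules (CHR) is a language of rules that rewrite multisets of
constraints. In CHR with justifications \cite{Fru17}, each constraint carries the
set of query constraints from which it was derived. A query constraint can then
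be \emph{logically retracted}: its consequences are deleted, and the constraints
that were removed on its account come back. For this purpose all removed
constraints are kept. The extra space is proportional to the length of the
computation \cite{Fru20}, which may be exponential in the space that the program
itself needs. The conclusions of \cite{Fru17} suggest combining a partial history
with partial recomputation.

We study how far this suggestion can be taken. Consider a computation of $T$
steps in space $w$ on a query of $n$ constraints, one of which is retracted
afterwards. Two solutions are immediate. With memory $O(w)$ we can start again
from the query. With memory $O(nw)$ we can tabulate the outcomes of all $n$
retractions. If the task were to return to an earlier point in time, $k$ saved
states (checkpoints) would interpolate between the two, with memory $kw$ and
$T/k$ repeated steps. But the constraints revived by a single retraction may
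have been removed all over the computation.

\myparagraph{Coding Example}
Let a checkpoint divide a computation into two halves. Suppose that one
retraction revives the constraints $a_1,a_2$ and another one revives $b_1,b_2$,
where the index is the half in which the constraint was removed. Each retraction
needs something from both halves. Now store only the bitwise exclusive-or
$a_2\oplus b_1$. For the first retraction we repeat the first half. It yields
$a_1$, and also $b_1$, from which we get $a_2$. For the other retraction we repeat
the second half, which yields $b_2$ and $a_2$, and hence $b_1$. Thus a retraction
can profit from recomputing constraints that it does not need itself.

\myparagraph{Contributions and Overview of the Paper}
Section~\ref{sec:prelim} fixes the setting. We then prove the following.
\begin{itemize}
\item In Section~\ref{sec:plain} we consider \emph{plain histories}, which store
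whole constraints and are not charged for the dependencies between steps. With
simpagation rules, every plain history below a constant fraction of $nw$ may have
to repeat $\Omega(T)$ steps on average (Theorem~\ref{thm:plainlow}). With
simplification rules only, the memory needed to repeat $O(T/k)$ steps on average
is $\Theta(kw\log w)$ in the worst case
(Theorems~\ref{thm:simpup} and~\ref{thm:simplow}).

\item In Section~\ref{sec:coded} we construct \emph{coded histories} for arbitrary
rules under a deterministic scheduler. They take memory
$O(wn^{1/2+\varepsilon})$, all bookkeeping included, and repeat $O(T/n^\gamma)$
steps in the worst case (Theorem~\ref{thm:coded}).

\item In Section~\ref{sec:opt} we show that the exponent $1/2$ is optimal. For an
explicit program, any method that uses built-ins as black boxes needs memory
$\Omega(w\sqrt{nk})$ to save a factor $16k$ in calls of built-ins, for
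$4\le k\le (n-1)/4$ (Theorem~\ref{thm:oracle}).
\end{itemize}
The upper bounds concern one computation followed by one retraction, and they
count repeated rule applications. The examples for the lower bounds use
constraints with long bit strings as arguments. Related work and open questions
are discussed in Sections~\ref{sec:related} and~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, and $\log$ for the binary logarithm.

\subsection{Computations with Justifications}

A \emph{simpagation rule} $H_1\backslash H_2\Leftrightarrow C\mid B$ applies to
constraints that match its \emph{kept heads} $H_1$ and its \emph{removed heads}
$H_2$ and that satisfy its guard $C$. It replaces the removed heads by the body
$B$. If $H_1$ is empty, it is a \emph{simplification rule}. As in \cite{Fru17},
rule bodies add no built-in constraints to the state. We consider \emph{ground}
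computations, whose states are multisets of variable-free user-defined
constraints. Built-in functions in a body are evaluated when the rule is applied.

\begin{definition}[Occurrences and Justifications]
\rm Let $D$ be a computation of $T$ steps (rule applications) from a query of
$n$ constraints. We distinguish all \emph{occurrences} of constraints in $D$.
An occurrence $x$ is in the query or is produced by a step $\pro(x)$. If it is
removed, $\con(x)$ is the step that removes it.

Each query constraint $x$ has its own \emph{justification} $f$, and $J(x)=\{f\}$.
For a step $e$, the set $J(e)$ is the union of $J(x)$ over all its heads $x$, kept
or removed. For a produced occurrence, $J(x)=J(\pro(x))$.
\end{definition}

To retract $f$, the rules \emph{kill} and \emph{revive} of \cite{Fru17} re-add every
removed $x$ with $f\in J(\con(x))$ and delete every $x$ with $f\in J(x)$. Their
net effect on the constraints of the given program is as follows.

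\begin{definition}[Logical Retraction]
\rm The occurrences \emph{revived} by $f$ are
\[\Rev(f)=\{x \mbox{ removed in } D : f\in J(\con(x))\setminus J(x)\}.\]
The \emph{state after retraction} of $f$ consists of $\Rev(f)$ and of the
occurrences $x$ in the last state of $D$ with $f\notin J(x)$.
\end{definition}

The last state is at hand, so the task of a history is to supply $\Rev(f)$. The
program then continues from the state after retraction, just as it would with
the full history.

\subsection{Space of a Computation}

We measure memory in bits. The \emph{size} $|x|$ of an occurrence is the length of
a self-delimiting encoding of $x$ together with $J(x)$, the latter as a bit vector.
If the symbol and the arguments of $x$ take $a$ bits, then $n+a\le|x|=O(n+a)$.
The size of a set of occurrences is the sum of their sizes.

The \emph{causal order} $\le$ on steps is the reflexive and transitive closure of
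the relation ``$e$ produces a head of $e'$''. Note that $e\le e'$ implies
$J(e)\subseteq J(e')$. Let $E$ be a downward closed set of steps. Applying its
steps in their original order is again a computation from the query, because
each head of a step has been produced and not yet removed when it is needed. The
resulting \emph{state of} $E$ consists of the occurrences that are in the query or
produced in $E$, and that are not removed in $E$.

\begin{definition}[Space]
\rm The \emph{space} $w$ of $D$ is the largest size of the state of a downward
closed set of steps.
\end{definition}

So $w$ is at most the largest size of a state reachable from the query, with
justifications but without any history. In our examples the two quantities agree
up to a constant factor. The query alone shows that $w\ge n^2$.

\begin{lemma}[Size of a Retraction]\label{lem:rev}
\rm For every $f$, the size of $\Rev(f)$ is at most $w$.

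\myparagraph{Proof}
The set $\{e: f\notin J(e)\}$ is downward closed, and its state is the state after
retraction of $f$.\qed
\end{lemma}

\section{Logical Retraction with Plain Histories}\label{sec:plain}

The direct way to keep a partial history is to remember some constraints and to
repeat the steps that lead from them to the missing ones.

\begin{definition}[Plain History]
\rm A \emph{plain history} is a set $X$ of occurrences of $D$. An occurrence is
\emph{available} if it is in $X$, in the query or in the last state. The set
$\Replay(f)$ is the least set of steps that contains $\pro(x)$ whenever $x$ is
unavailable and is in $\Rev(f)$ or a head of a step in the set. The \emph{cost} of
$f$ is the number of steps in $\Replay(f)$. The \emph{mean cost} of $X$ is the
average cost of the $n$ justifications.
\end{definition}

This is a pebbling model. The set $X$ may be chosen with full knowledge of $D$,
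and the knowledge of which step uses which occurrence is free.

\subsection{A Lower Bound for Simpagation Rules}

\myparagraph{Sampler Example}
Fix integers $m\ge8$, $\tau\ge m$ and $b\ge m+\log N$, where $N=m\tau$. Let
$\ell=mb$. The program uses two built-in functions
\begin{align*}
h&:\{0,\dots,N-1\}\times\{0,1\}^\ell\to\{0,1\}^\ell,\\
g&:[m]\times[m+1]\times\{0,1\}^\ell\to\{0,1\}^b.
\end{align*}
Put $y_0=0^\ell$, $y_{t+1}=h(t,y_t)$ and $z_{j,i}=g(j,i,y_{j\tau})$. A constraint
\texttt{p} runs through the values $y_t$. There are $m$ readers. At time $j\tau$,
reader $j$ takes the samples $z_{j,1},z_{j,2},\dots$, and it discards the $i$-th
sample if the query contains \texttt{in(i)}. The last three rules serve a reader
that has missed its time. Below, \texttt{m}, \texttt{tau}, \texttt{N} and
\texttt{y0} are constants.
\begin{verbatim}
init @ start <=> p(0,y0), ask(1,1), ..., ask(m,1).
next @ in(I) \ has(J,I,Z) <=> ask(J,I+1).
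read @ p(U,Y) \ ask(J,I) <=> U=J*tau | has(J,I,g(J,I,Y)).
step @ p(U,Y) <=> U<N | p(U+1,h(U,Y)).
back @ p(N,Y), ask(J,I) <=> q(J,I,0,y0).
redo @ q(J,I,U,Y) <=> U<J*tau | q(J,I,U+1,h(U,Y)).
done @ q(J,I,U,Y) <=> U=J*tau | has(J,I,g(J,I,Y)), p(U,Y).
\end{verbatim}
The query is $\mathtt{start},\mathtt{in}(1),\dots,\mathtt{in}(m)$, with
justifications $0,1,\dots,m$. So $n=m+1$. The \emph{sampler computation} always
applies the first applicable rule.

\begin{lemma}[Behavior of the Sampler]\label{lem:sampler}
\rm
\begin{enumerate}
\item[(a)] All states reachable from the query have size $O(\ell)$.
\item[(b)] Let $f\in[m]$. Every computation from the query without
$\mathtt{in}(f)$ terminates, and all of them have the same answer. It consists of
the remaining \texttt{in} constraints, $\mathtt{p}(N,y_N)$, and
$\mathtt{has}(j,f,z_{j,f})$ for all $j\in[m]$.
\item[(c)] The sampler computation has $w=\Theta(\ell)$ and $N\le T\le4N$. For
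$f\in[m]$ we have $\Rev(f)=\{\mathtt{has}(j,f,z_{j,f}):j\in[m]\}$, and the state
after retraction of $f$ is the answer in (b).
\end{enumerate}

\myparagraph{Proof}
After \texttt{init}, all rules preserve the following invariant. There is exactly
one constraint of the form $\mathtt{p}(t,y_t)$ with $t\le N$ or
$\mathtt{q}(j,i,t,y_t)$ with $t\le j\tau$. For each $j$ there is exactly one
constraint of the form $\mathtt{ask}(j,i)$, $\mathtt{has}(j,i,z_{j,i})$ or
$\mathtt{q}(j,i,t,y_t)$, and for this $i$ the query contains
$\mathtt{in}(1),\dots,\mathtt{in}(i-1)$. This gives (a).

Each $\mathtt{ask}(j,i)$ is produced at most once. Hence the rules other than
\texttt{step} and \texttt{redo} are applied finitely often, and these two increase
a bounded counter. So all computations terminate. A final state has no \texttt{q}
constraint, so it contains $\mathtt{p}(N,y_N)$. It has no \texttt{ask} constraint,
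because \texttt{back} does not apply. Since \texttt{next} does not apply, each
reader has stopped at the first index missing from the query. This gives (b).

The sampler computation applies \texttt{init} once and \texttt{step} $N$ times. At
each time $j\tau$ it applies \texttt{read} $m+1$ times and \texttt{next} $m$
times. Thus $T=N+m(2m+1)+1\le4N$. Every \texttt{p} constraint has size at least
$\ell$ and justifications $\{0\}$. The constraints $\mathtt{ask}(j,i)$ and
$\mathtt{has}(j,i,z_{j,i})$ have justifications $\{0,\dots,i-1\}$. The only steps
with more justifications than their removed head are the applications of
\texttt{next}, which add $i$. This gives (c).\qed
\end{lemma}

With the full history, a retraction of $\mathtt{in}(f)$ therefore reaches the new
answer without applying any rule of the program. Keeping the $m^2$ revivable
samples is enough for this. Keeping a small constant fraction of that amount is
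almost useless.

\begin{theorem}[Plain Histories for Simpagation Rules]\label{thm:plainlow}
\rm Every plain history of the sampler computation of size at most
$m\ell/8=\Theta(nw)$ has mean cost at least $T/16$.

\myparagraph{Proof}
Let segment $j$ consist of the constraints $\mathtt{p}(t,y_t)$ with
$(j-1)\tau<t\le j\tau$. The history contains at most $m/8$ constraints \texttt{p},
and the last state contains one. So at most $m/4$ segments contain an available
constraint. The history also contains at most $m^2/8$ constraints \texttt{has}.
Hence for at least $m^2/2$ pairs $(j,f)\in[m]^2$, both
$\mathtt{has}(j,f,z_{j,f})$ and all of segment $j$ are unavailable.

For such a pair, $\Replay(f)$ contains the application of \texttt{read} that
produced the sample. Its kept head is $\mathtt{p}(j\tau,y_{j\tau})$, so
$\Replay(f)$ contains the $\tau$ steps that produced segment $j$. The mean cost is
at least $m^2\tau/(2(m+1))\ge N/4\ge T/16$.\qed
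\end{theorem}

\subsection{The Trade-off for Simplification Rules}

In the sampler, the readers depend on \texttt{p} through a kept head. Without kept
heads, plain histories come within a logarithmic factor of the trade-off for
returning to a point in time. We use Dilworth's theorem \cite{Dil50}: a finite
partial order whose antichains have at most $w$ elements can be partitioned into
at most $w$ chains.

\begin{lemma}[Chains of Removed Constraints]\label{lem:chains}
\rm There are at most $w$ sequences of removed occurrences, called \emph{chains},
such that each removed occurrence $x$ lies on exactly $|x|$ chains, and each chain
$x_1,x_2,\dots$ satisfies
\begin{equation}\label{eq:chain}
J(x_1)\subseteq J(\con(x_1))\subseteq J(x_2)\subseteq J(\con(x_2))\subseteq\cdots
\end{equation}

\myparagraph{Proof}
For removed occurrences, let $x\prec y$ if $y$ is not in the query and
$\con(x)\le\pro(y)$. Since $\pro(y)<\con(y)$, this is a strict partial order. Its
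chains satisfy (\ref{eq:chain}).

Given an antichain, let $E$ be the downward closure of the steps that produce its
members. If a member $x$ were removed in $E$, then $x\prec y$ for some member $y$.
So the antichain is contained in the state of $E$ and has size at most $w$. Now
replace each $x$ by $|x|$ pairwise incomparable copies and apply Dilworth's
theorem.\qed
\end{lemma}

\begin{theorem}[Plain Histories for Simplification Rules]\label{thm:simpup}
\rm Let $D$ apply only simplification rules. For every integer $k\ge1$ it has a
plain history of size at most $kw(1+\ln w)$ and mean cost at most $T/k$.

\myparagraph{Proof}
We assign to each justification set a slightly larger set that contains it, and
we store an occurrence when this assignment changes.

The \emph{level} of a set $A$ of justifications is $\lfloor k|A|/n\rfloor$. If the
sequence (\ref{eq:chain}) of a chain $c$ has a set of level $i$, let $Z(c,i)$ be
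the largest one. For a set $A$ of level $i$ that occurs in one of these sequences,
let
\[\Gamma(A)=\{c: Z(c,i)\mbox{ is defined and } A\subseteq Z(c,i)\}.\]
This set is non-empty, since it contains every chain in whose sequence $A$
occurs. Order the chains uniformly at random. The \emph{label} of $A$ is $(c,i)$,
where $c$ is the first chain in $\Gamma(A)$. Since $A$ and $Z(c,i)$ have the same
level,
\begin{equation}\label{eq:container}
|Z(c,i)\setminus A|<n/k.
\end{equation}
Let $X$ consist of the removed occurrences $x$ for which $J(x)$ and $J(\con(x))$
have different labels.

\emph{Size.} By Lemma~\ref{lem:chains}, the size of $X$ is at most the total number
of label changes along the sequences (\ref{eq:chain}). Consider one sequence. Its
level changes at most $k$ times. If $A\subseteq A'$ are consecutive sets of the
same level, then $\Gamma(A')\subseteq\Gamma(A)$. Their labels differ exactly when
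the first chain of $\Gamma(A)$ is not in $\Gamma(A')$. This has probability
\[1-\frac{|\Gamma(A')|}{|\Gamma(A)|}\ \le\ \ln\frac{|\Gamma(A)|}{|\Gamma(A')|}.\]
Within each of the levels $0,\dots,k-1$ these terms telescope to at most $\ln w$.
Level $k$ contains only the full set. So the expected size of $X$ is at most
$kw(1+\ln w)$. Fix an order for which this bound holds.

\emph{Cost.} Let $e\in\Replay(f)$. Then there are steps $e=e_0,\dots,e_r$ and
unavailable occurrences $x_0,\dots,x_r$ such that $e_s$ produces $x_s$, the
occurrence $x_s$ is a head of $e_{s+1}$ for $s<r$, and $x_r\in\Rev(f)$. There are
no kept heads, so $e_{s+1}=\con(x_s)$. No $x_s$ is in $X$, so the sets
\[J(e)=J(x_0),\quad J(\con(x_0))=J(x_1),\quad\dots,\quad J(\con(x_r))\]
all have the same label $(c,i)$. Now $f\in J(\con(x_r))\subseteq Z(c,i)$ and
$f\notin J(x_r)\supseteq J(e)$. Thus $f\in Z(c,i)\setminus J(e)$. The label depends
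only on $e$. By (\ref{eq:container}), each step lies in $\Replay(f)$ for fewer than
$n/k$ justifications $f$. Summing over the $T$ steps and dividing by $n$ gives the
claim.\qed
\end{theorem}

\begin{corollary}[Worst-Case Cost]
\rm Under the same assumptions there is a plain history of size at most
$kw(1+\ln w)(1+\log n)$ for which every justification has cost at most $2T/k$.

\myparagraph{Proof}
Let $U$ be a non-empty set of justifications. If we intersect all justification
sets with $U$ and replace $n$ by $|U|$, the preceding proof bounds the average
cost over $U$ by $T/k$. So at least half of $U$ has cost at most $2T/k$. Start with
all justifications, repeat with those that remain, and take the union of the
histories. There are at most $1+\log n$ rounds, and enlarging a history increases
no cost.\qed
\end{corollary}

The factor $\log w$ in Theorem~\ref{thm:simpup} is necessary. Within space $w$,
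the parts of a state can collect $\Theta(\log w)$ justifications in all possible
orders.

\begin{theorem}[The Logarithm is Necessary]\label{thm:simplow}
\rm There is a constant $c>0$ with the following property. For every $k\ge1$ there
are programs of simplification rules, and computations of them with arbitrarily
large space $w$, such that every plain history of size at most $ckw\log w$ has
mean cost at least $cT/k$.

\myparagraph{Proof}
Take any $L\ge2$ with $n:=kL+1\le2^L$, and let $W=8^L$. Divide $[kL]$ into blocks
$B_1,\dots,B_k$ of $L$ elements. We connect $k$ Boolean cubes in series. The
vertices are the pairs $(i,A)$ with $i\in[k]$ and $A\subsetneq B_i$, and there is
an extra sink $(k+1,\emptyset)$. For each $f\in B_i\setminus A$, an edge marked
$f$ leaves $(i,A)$. It leads to $(i,A\cup\{f\})$, or to $(i+1,\emptyset)$ if
$A\cup\{f\}=B_i$. There are $O(4^L)$ vertices and edges.

Walk from the source $s=(1,\emptyset)$ to the sink, choosing each edge uniformly.
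For a vertex or edge $u$, let $P(u)$ be the probability that the walk passes
through $u$, and let $\lambda_u=\lceil WP(u)\rceil$. The vertices, without the
sink, have total probability $kL$.

The query consists of $\mathit{start}$, with justification $0$, and $\mathit{in}_f$
with justification $f$ for $f\in[kL]$. The program has the following rules, where
$a$ ranges over edges and $v$ over vertices, with $v\ne s$ in the last rule.
\begin{align*}
\mathit{start}&\Leftrightarrow \mathit{at}_s(0,0^{W})\\
\mathit{in}_f&\Leftrightarrow\textstyle\bigwedge_{a\text{ marked }f}\mathit{ticket}_a\\
\mathit{at}_v(t,Y)&\Leftrightarrow t<\lambda_v\mid \mathit{at}_v(t+1,h_v(Y))\\
\mathit{at}_v(\lambda_v,Y)&\Leftrightarrow
   \textstyle\bigwedge_{a\text{ leaving }v}\mathit{out}_a(h_a(Y))\\
\mathit{out}_a(Z)\wedge\mathit{ticket}_a&\Leftrightarrow\mathit{arr}_a(Z)\\
\textstyle\bigwedge_{a\text{ entering }v}\mathit{arr}_a(Z_a)&\Leftrightarrow
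   \mathit{at}_v(0,h_v((Z_a)_a))
\end{align*}
Here $h_u$ is any built-in function with values of $\lambda_u$ bits. Let $D$ apply
the rules exhaustively. Then $T=\sum_v\lambda_v+O(4^L)=\Theta(kLW)$.

Each constraint is produced once. Along any path of the graph, each constraint
$\mathit{at}$, $\mathit{out}$ or $\mathit{arr}$ is produced by the step that removes
the preceding one. So in a reachable state no two of them lie on a common path.
Their probabilities therefore sum to at most $1$, and their strings have
$W+O(4^L)$ bits in total. Apart from these strings, each of the $O(4^L)$
constraints of the state takes $O(2^L)$ bits. Hence $w=\Theta(W)$ and
$\log w=\Theta(L)$.

By induction along the graph, the $\mathit{at}$ constraints of $(i,A)$ have
justifications $\{0\}\cup B_1\cup\dots\cup B_{i-1}\cup A$. Thus the constraint
$\mathit{out}_a$ is in $\Rev(f)$ if $a$ is marked~$f$.

Let $X$ have size at most $kLW/8$. Call a vertex $v$ \emph{protected} if $X$
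contains one of its $\mathit{at}$ constraints, or the $\mathit{out}$ constraints of
at least half of the edges leaving it. In both cases these constraints have size
at least $WP(v)/2$. So the protected vertices have total probability at most
$kL/4$. The vertices $(i,A)$ with $|A|\le L/2$ have total probability at least
$kL/2$. The unprotected ones among them thus have total probability at least
$kL/4$.

At least $L/4$ edges leaving such a vertex $v$ have an unavailable $\mathit{out}$
constraint. They have distinct marks $f$, and for each of these $\Replay(f)$
contains all $\lambda_v$ applications of the third rule at $v$. The mean cost is
at least
\[\frac1n\cdot\frac L4\cdot W\cdot\frac{kL}4\ \ge\ \frac{LW}{32}.\]
Since $kLW=\Theta(kw\log w)$ and $LW=\Theta(T/k)$, the claim follows.\qed
\end{theorem}

\section{Logical Retraction with Coded Histories}\label{sec:coded}

We return to arbitrary rules and scale up the coding example. The computation is
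cut into pieces. Each retraction repeats a small fraction of the pieces. It
obtains its constraints from the other pieces out of stored exclusive-ors, whose
remaining terms it has just recomputed.

\subsection{A Coloring of Pairs}

The next lemma decides which terms share an exclusive-or. It is a variant of the
geometric construction of Ruzsa--Szemer\'edi graphs by Alon, Moitra and Sudakov
\cite{AMS12}. We include a proof of the form that we need.

\begin{lemma}[Coloring]\label{lem:color}
\rm For integers $C,d\ge1$ let $V=\{-C,\dots,C\}^d$, $K=|V|$ and
$\delta=\exp(-d/(32C^4))$. Call $(u,v)\in V^2$ \emph{coded} if
$|\langle u,v\rangle|\le d/4$.
\begin{enumerate}
\item[(a)] For each $u$, at most $2\delta K$ pairs $(u,v)$ are not coded.
\item[(b)] The coded pairs can be colored with at most $10^d(dC^2+1)K$ colors so
that, if $(u,v)\ne(u',v')$ have the same color, then $(u,v')$ is not coded.
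\end{enumerate}

\myparagraph{Proof}
(a) For uniformly random $v$, the inner product is a sum of $d$ independent terms
of mean zero in $[-C^2,C^2]$. By Hoeffding's inequality its absolute value exceeds
$t$ with probability at most $2\exp(-t^2/(2dC^4))$. Take $t=d/4$.

(b) The number of $z\in\mathbb Z^d$ with $\|z\|^2\le d$ is at most
\[\sum_{z\in\mathbb Z^d}\exp(d-\|z\|^2)
 =\Big(\sum_{j\in\mathbb Z}\exp(1-j^2)\Big)^d\le5^d.\]
So a greedy choice gives a map $\kappa:V\to[5^d]$ with $\kappa(u)\ne\kappa(u')$
whenever $0<\|u-u'\|^2\le d$. Give $(u,v)$ the color $(u+v,\ \|u\|^2,\ \kappa(u))$.
The first component takes at most $(4C+1)^d\le2^dK$ values, which gives the stated
number of colors.

Let $(u,v)\ne(u',v')$ be coded pairs of the same color. Then $v'=v+u-u'$, so
$u\ne u'$ and hence $\|u-u'\|^2>d$. Since $\|u\|=\|u'\|$,
\[\langle u,v'\rangle=\langle u,v\rangle+\langle u,u-u'\rangle
 =\langle u,v\rangle+\tfrac12\|u-u'\|^2>-\frac d4+\frac d2=\frac d4.\]
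So $(u,v')$ is not coded.\qed
\end{lemma}

\subsection{Correctness and Cost of Coded Histories}

A computation is \emph{deterministically scheduled} if its states are kept as lists
and each step, including the resulting list, is a fixed function of the current
list. Any further control data of an implementation must be counted as part of
the state. Such a computation can be resumed from a checkpoint, with the same
steps and the same justifications. In contrast to Section~\ref{sec:plain}, no
information about $D$ is free.

\begin{theorem}[Coded Histories]\label{thm:coded}
\rm For every $\varepsilon>0$ there is a $\gamma>0$ with the following property.
Every deterministically scheduled computation has a record of
$O(wn^{1/2+\varepsilon})$ bits from which the state after retraction of any one
justification can be computed by repeating at most $6T/n^\gamma$ steps. The hidden
constant depends only on $\varepsilon$. Built-ins are evaluated only to repeat
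these steps.

\myparagraph{Proof}
Choose $C$ with $(2C+1)^\varepsilon\ge11$. Let $d\ge1$ be least with
$K=(2C+1)^d\ge\sqrt n$, and apply Lemma~\ref{lem:color}. Then $K=\Theta(\sqrt n)$,
and $\delta\le n^{-\gamma}$ for $\gamma=1/(64C^4\ln(2C+1))$. If $T\le K$, the full
history has $O(Kw)$ bits and we store it. So let $T>K$.

\emph{The record.} Cut $D$ into $K$ consecutive \emph{pieces} of at most
$\lceil T/K\rceil$ steps, and name them by the elements of $V$. Divide the
justifications into at most $K$ \emph{groups} of at most $K$ members. Assign vectors
$u_f\in V$ to the justifications, distinct within each group.

Let $\mathit{list}(f,v)$ be the concatenation of the encodings of those members of
$\Rev(f)$ that are removed in piece $v$, in the order of removal. Let
$a=\lceil w/(\delta K)\rceil$, and let $\mathit{packet}(f,v)$ be $\mathit{list}(f,v)$
truncated or padded with zeros to $a$ bits. We store
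\begin{itemize}
\item the state at the beginning of each piece, and the last state;
\item the lengths of all pieces and of all lists;
\item for each group and each color, the exclusive-or of all
$\mathit{packet}(f,v)$ such that $f$ is in the group and $(u_f,v)$ is a coded pair
of that color.
\end{itemize}
If a list occurs twice as a state of $D$, the computation cycles from there on. Its
justifications then repeat as well, so it can be shortened by whole cycles: by
Lemma~\ref{lem:rev}, a cycle that is traversed more than $w$ times removes no
member of any $\Rev(f)$. We may therefore assume $T\le2^{O(w)}$. Using
$n\le\sqrt w$, the first two items take $O(Kw+nK\log w)=O(Kw)$ bits. We have
$1/\delta\le1.04^d$ and $a=O(w/(\delta K))$. So the third item takes at most
\[K\cdot10^d(dC^2+1)K\cdot a=O(11^dKw)=O(K^{1+\varepsilon}w)\]
bits. The total is $O(wn^{1/2+\varepsilon})$.

\emph{The retraction.} To retract $f$, repeat from its checkpoint each piece $v$
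for which $(u_f,v)$ is not coded or $\mathit{list}(f,v)$ is longer than $a$. By
Lemma~\ref{lem:color}(a) there are at most $2\delta K$ pieces of the first kind. By
Lemma~\ref{lem:rev} there are at most $w/a\le\delta K$ of the second kind. So at
most $3\delta K\lceil T/K\rceil\le6\delta T$ steps are repeated.

When a repeated step removes $x$, both $J(x)$ and $J(\con(x))$ are known. Hence
repeating a piece $v'$ yields $\mathit{list}(f',v')$ for \emph{every}
justification $f'$.

Now let $v$ be a piece that was not repeated. Then $(u_f,v)$ is coded. Consider the
stored exclusive-or for the group of $f$ and the color of $(u_f,v)$. One of its
terms is $\mathit{packet}(f,v)$. Any other term $\mathit{packet}(f',v')$ comes from
a different pair $(u_{f'},v')$ of the same color. By Lemma~\ref{lem:color}(b),
$(u_f,v')$ is not coded, so piece $v'$ was repeated and this term is known.
Canceling all such terms leaves $\mathit{packet}(f,v)$. This packet was not
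truncated, and its stored length gives $\mathit{list}(f,v)$.

We now have $\mathit{list}(f,v)$ for all $v$, and thus $\Rev(f)$. Together with the
last state it gives the state after retraction.\qed
\end{theorem}

If $T$ and $w$ are known, the record can be written while $D$ runs: each removed
constraint is added by exclusive-or at its positions in the table and is then
forgotten. The terms are canceled in the same way during a retraction. So the
full history never has to be held in memory.

\section{Optimality of the Memory Exponent}\label{sec:opt}

We now allow any encoding and any algorithm. We do not even ask that the old
computation be undone, only that the new answer be produced. For the sampler this
answer is unique by Lemma~\ref{lem:sampler}(b).

\begin{definition}[Black-Box Method]
\rm A \emph{black-box method with memory $S$} for the sampler consists of
\begin{itemize}
\item an arbitrary map from pairs of functions $(h,g)$ to strings $M$ of $S$ bits,
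and
\item a deterministic procedure that is given $M$ and $f\in[m]$ and may call $h$
and $g$.
\end{itemize}
The method is \emph{correct} for $(h,g)$ if, for each $f$, the procedure outputs
the answer of the query without $\mathtt{in}(f)$. Both parts may depend on $m$,
$\tau$ and $b$. All work other than calls of $h$ and $g$ is free.
\end{definition}

The string $M$ stands for everything that is kept from the first computation. The
definition covers every deterministic program transformation or interpreter that
does not inspect the definitions of the built-ins. Recomputation from scratch
makes $\Theta(N)=\Theta(T)$ calls, and the full history makes none.

\begin{theorem}[Lower Bound for Black-Box Methods]\label{thm:oracle}
\rm Let $m\ge64$ and $k$ be powers of $4$ with $4\le k\le m/4$. Let
$K=\sqrt{mk}$, and consider a black-box method with memory
\[S\le\ell K/64=\Theta(w\sqrt{nk}).\]
For all but a fraction $2^{1-\ell K/128}$ of the pairs $(h,g)$, the method is
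incorrect or makes more than $N/(16k)$ calls on average over $f\in[m]$.
\end{theorem}

The proof needs a bound on how often an algorithm can enter the sequence $y_t$
in the middle. A call is \emph{correct at time} $t$ if it is $h(t,y_t)$, or if it
is $g(j,i,y_t)$ with $t=j\tau$. An algorithm \emph{jumps to} $t\in[N]$ if it makes
a correct call at $t$, and the first such call is not preceded by the call
$h(t-1,y_{t-1})$. The following is a standard compression argument, cf.\
\cite{DNW05}.

\begin{lemma}[Jumps are Unlikely]\label{lem:jump}
\rm Fix a deterministic algorithm that makes at most $N$ calls. For uniformly
random $(h,g)$, it jumps to at least $r$ different times with probability at most
$(N^22^{-\ell})^r$.

\myparagraph{Proof}
Choose $y_1,\dots,y_N$ and a function $h'$ independently and uniformly. Put
$h(t,y)=y_{t+1}$ if $y=y_t$, and $h(t,y)=h'(t,y)$ otherwise. Then $h$ is uniformly
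distributed.

Fix a set $U$ of $r$ times, and for each $t\in U$ a position $\pi(t)$ in the
sequence of calls. There are at most $N^{2r}$ choices. Consider the event that,
for all $t\in U$, the algorithm jumps to $t$ and its first correct call at $t$ has
position $\pi(t)$. Fix $g$, $h'$ and all $y_t$ with $t\notin U$. It suffices to show
that the event occurs for at most one choice of $(y_t)_{t\in U}$.

Assume the event and simulate the algorithm. At position $\pi(t)$ we read off
$y_t$ from the call. A call $h(t,y)$ is correct exactly if $y_t$ is known by then
and equals $y$. If it is not correct, we answer $h'(t,y)$. If it is correct, then
$y_{t+1}$ is already known: either $t+1\notin U$, or position $\pi(t+1)$ has been
passed, by the definition of a jump. So all calls can be answered, and the
simulation determines $(y_t)_{t\in U}$.\qed
\end{lemma}

\myparagraph{Proof of Theorem~\ref{thm:oracle}}
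We find stretches of time that many retractions never enter. These retractions
must take all their samples from those stretches out of memory.

The number $K$ is a power of $2$ with $K\ge16$ and $2k\le K\le m/2$. Divide the
times $1,\dots,N$ into $K$ consecutive \emph{windows} of length $N/K$. A reader $j$
is a \emph{late reader} of a window if $j\tau$ lies in the second half of that
window. Each window has $m/(2K)$ late readers. An algorithm \emph{opens} a window
if it calls $g(j,i,y_{j\tau})$ for one of its late readers $j$ and some $i$. For any
string $M$ of $S$ bits, the \emph{run} $(M,f)$ is the procedure on this input,
stopped before it exceeds $N/(8k)$ calls.

Let $(h,g)$ be uniformly random. We bound the probabilities of two events.

\smallskip
\emph{Event 1: for some $M$ and some $f_1,\dots,f_k$, the algorithm that performs
the runs $(M,f_1),\dots,(M,f_k)$ in turn jumps to at least $K/4$ times.}

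This algorithm makes at most $N/8$ calls. By Lemma~\ref{lem:jump} and a union
bound, the probability is at most
\[2^S\,m^k\,(N^22^{-\ell})^{K/4}\le2^S\,N^K\,2^{-\ell K/4}\le2^{-\ell K/128}.\]
Here we used $m\le N$, $k\le K/2$ and $\log N\le b\le\ell/64$.

\smallskip
\emph{Event 2: for some $M$, some set $G\subseteq[m]$ of $m/4$ elements and some
$k/4$ windows, each run $(M,f)$ with $f\in G$ opens none of these windows and
outputs the right sample $z_{j,f}$ for each of their late readers $j$.}

Fix $M$, $G$ and the windows. The number of samples concerned is
\[\frac m4\cdot\frac k4\cdot\frac m{2K}=\frac{mK}{32},\]
and together they have $\ell K/32$ bits. Fix $h$ and all values of $g$ except these
samples. If the event occurs, none of the runs calls $g$ for one of them, so the
outputs are determined by what we have fixed. Hence the event occurs for at most
one choice of the samples. There are at most $2^{m+K}$ choices of $G$ and the
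windows, and $m+K\le2m\le\ell K/128$. So the probability is at most
\[2^S\,2^{m+K}\,2^{-\ell K/32}\le2^{-\ell K/128}.\]

It remains to show that one of the events occurs whenever the method is correct
and makes at most $N/(16k)$ calls on average. Assume this, and assume that Event~1
does not occur. Let $M$ be the memory for $(h,g)$. Let $F$ be the set of those $f$
for which the procedure needs at most $N/(8k)$ calls. Then $|F|\ge m/2$, and the
runs $(M,f)$ with $f\in F$ give the right answers.

We claim that any $k$ of these runs, performed in turn, open fewer than $K/2$
windows. Fewer than $K/4$ windows contain a time to which they jump. Suppose that
they open a window $\{s+1,\dots,s+N/K\}$ that contains no such time. Then they make
a correct call at a time $t>s+N/(2K)$ of this window. By downward induction they
make all calls $h(t-1,y_{t-1}),\dots,h(s,y_s)$. These are more than $N/(2K)$ calls,
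and they are different for different windows. There are at most $N/8$ calls in
all, so at most $K/4$ windows are opened in this way. This proves the claim.

Call a window \emph{popular} if it is opened by more than $2|F|/k$ of the runs with
$f\in F$. Draw $k$ of these runs independently and uniformly. A given popular
window is opened with probability at least $1-(1-2/k)^k>3/4$. By the claim, fewer
than $2K/3$ windows are popular. Since $K/3\ge k/4$, we can choose $k/4$ windows that
are not. At most $(k/4)(2|F|/k)=|F|/2$ runs open one of them. So at least $m/4$ runs
open none of them and give the right answers. This is Event~2.\qed

\medskip
For $k=4$ the theorem says that even a fixed constant-factor saving over
recomputation from scratch needs memory $\Omega(w\sqrt n)$. By
Lemma~\ref{lem:sampler}(c), the coded history of Theorem~\ref{thm:coded} is a
black-box method for the sampler, with at most one call per repeated step. It
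saves a polynomial factor with memory $O(wn^{1/2+\varepsilon})$. Thus the exponent
$1/2$ is optimal.

\section{Related Work}\label{sec:related}

Undoing CHR derivations goes back to the adaptive CHR of Wolf et al.\
\cite{WGG00}. Fr\"uhwirth's transformation \cite{Fru17} was optimized in
\cite{Fru18} and analyzed in \cite{Fru20}, where its overhead in time and space is
bounded in terms of the derivation length. We know of no earlier trade-off
between the size of the history and recomputation for logical retraction.

Trade-offs for returning to earlier states of a sequential computation are
classical in reversible computing \cite{Ben89} and automatic differentiation
\cite{Gri92}. Closer to retraction is rollback in message-passing systems. There,
Wang et al.\ \cite{WCLF95} give a tight quadratic bound on the number of
checkpoints that can still be useful. Their question is what can be discarded
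without any recomputation. Chain decompositions of concurrent computations are
used for dependency tracking in \cite{AG07}. The device in
Theorem~\ref{thm:simpup}, that the first element of a shrinking set in a random
order changes only logarithmically often, is known from Cohen's least-element
lists \cite{Coh97}.

Serving many receivers with one exclusive-or is the principle of the coded caching
of Maddah-Ali and Niesen \cite{MN14}. Shanmugam, Tulino and Dimakis \cite{STD17}
derived caching schemes from the graphs of \cite{AMS12}, and the cancellation step
in Theorem~\ref{thm:coded} is their decoding. Li et al.\ \cite{LMYA18} obtain side
information from redundant computation in order to save communication. In our
setting the side information comes from repeated pieces of one computation. Each
piece costs a checkpoint, and a retraction may need very different amounts from
different pieces. The square root arises from balancing checkpoints against
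exclusive-ors.

Lower bounds on recomputation from a partial store are central to pebbling-based
proofs of work and of space \cite{DNW05,DFKP15}. Reyzin \cite{Rey23} constructs
graphs for which storing too little forces almost the whole computation to be
redone. De Rezende, Engstr\"om and Reyzin \cite{RER26} separate the pebbling model
from the random oracle model, so the mere existence of a gap between plain and
coded storage is not new. These works design hard computations. Our upper bounds
hold for all computations of the stated kinds, in terms of their own space, and
our examples show that these bounds are tight in the senses given above.

\section{Conclusions}\label{sec:concl}

We have determined how much memory makes one logical retraction cheaper than
recomputation from scratch by a sufficiently large constant factor. In the worst
case, plain histories need $\Theta(w\log w)$ for simplification rules and
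$\Theta(nw)$ for simpagation rules. For black-box methods on deterministically
scheduled computations, the answer lies between $\Omega(w\sqrt n)$ and
$O(wn^{1/2+\varepsilon})$ for every $\varepsilon>0$.

Three questions remain. First, we have found the threshold exponent for coded
histories, but not their whole trade-off. For $\varepsilon<1/2$,
Theorem~\ref{thm:oracle} forces $\gamma\le2\varepsilon$, whereas our $\gamma$ is
exponentially small in $1/\varepsilon$. The construction is therefore an asymptotic
result rather than a practical scheme. Second, our lower bounds carry over to
longer sequences of insertions and retractions, but our upper bounds do not say
how to maintain a history along such a sequence. Third, the history of
Theorem~\ref{thm:simpup} is chosen with hindsight and relies on free knowledge of
the dependencies. It is open whether a source-to-source transformation can attain
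the same bound.

\begin{thebibliography}{99}

\bibitem{AG07}
A.~Agarwal and V.~K. Garg. Efficient dependency tracking for relevant events in
concurrent systems. \emph{Distributed Computing} 19(3), 2007.

\bibitem{AMS12}
N.~Alon, A.~Moitra, and B.~Sudakov. Nearly complete graphs decomposable into large
induced matchings and their applications. In \emph{STOC}, 2012. arXiv:1111.0253.

\bibitem{Ben89}
C.~H. Bennett. Time/space trade-offs for reversible computation.
\emph{SIAM Journal on Computing} 18(4), 1989.

\bibitem{Coh97}
E.~Cohen. Size-estimation framework with applications to transitive closure and
reachability. \emph{Journal of Computer and System Sciences} 55(3), 1997.

\bibitem{Dil50}
R.~P. Dilworth. A decomposition theorem for partially ordered sets.
\emph{Annals of Mathematics} 51(1), 1950.

\bibitem{DNW05}
C.~Dwork, M.~Naor, and H.~Wee. Pebbling and proofs of work. In \emph{CRYPTO}, 2005.

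\bibitem{DFKP15}
S.~Dziembowski, S.~Faust, V.~Kolmogorov, and K.~Pietrzak. Proofs of space.
In \emph{CRYPTO}, 2015.

\bibitem{Fru17}
T.~Fr\"uhwirth. Justifications in Constraint Handling Rules for logical retraction
in dynamic algorithms. In \emph{LOPSTR}, 2017. arXiv:1706.07946.

\bibitem{Fru18}
T.~Fr\"uhwirth. Implementation of logical retraction in Constraint Handling Rules
with justifications. In \emph{INAP}, 2017.

\bibitem{Fru20}
T.~Fr\"uhwirth. Justifications in Constraint Handling Rules for logical retraction
in dynamic algorithms: Theory, implementations, and complexity.
\emph{Fundamenta Informaticae} 173(4), 2020.

\bibitem{Gri92}
A.~Griewank. Achieving logarithmic growth of temporal and spatial complexity in
reverse automatic differentiation. \emph{Optimization Methods and Software} 1(1),
1992.

\bibitem{LMYA18}
S.~Li, M.~A. Maddah-Ali, Q.~Yu, and A.~S. Avestimehr. A fundamental tradeoff between
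computation and communication in distributed computing.
\emph{IEEE Transactions on Information Theory} 64(1), 2018.

\bibitem{MN14}
M.~A. Maddah-Ali and U.~Niesen. Fundamental limits of caching.
\emph{IEEE Transactions on Information Theory} 60(5), 2014.

\bibitem{Rey23}
L.~Reyzin. Proofs of space with maximal hardness. Cryptology ePrint Archive,
Paper 2023/1530.

\bibitem{RER26}
S.~F. de Rezende, D.~Engstr\"om, and L.~Reyzin. Separating the pebbling model from
the random oracle model. Cryptology ePrint Archive, Paper 2026/1024.

\bibitem{STD17}
K.~Shanmugam, A.~M. Tulino, and A.~G. Dimakis. Coded caching with linear
subpacketization is possible using Ruzsa--Szemer\'edi graphs. arXiv:1701.07115, 2017.

\bibitem{WCLF95}
Y.-M. Wang, P.-Y. Chung, I.-J. Lin, and W.~K. Fuchs. Checkpoint space reclamation
for uncoordinated checkpointing in message-passing systems.
\emph{IEEE Transactions on Parallel and Distributed Systems} 6(5), 1995.

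\bibitem{WGG00}
A.~Wolf, T.~Gruenhagen, and U.~Geske. On the incremental adaptation of CHR
derivations. \emph{Applied Artificial Intelligence} 14(4), 2000.

\end{thebibliography}

\end{document}
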